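\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1: }}
\newcommand{\done}{\hfill$\blacksquare$\smallskip}

\title{\LARGE \bf Competitive Ratio of Cloud Brokers under Quantized Billing Cycles: a Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cloud broker pays for virtual machines in billing cycles of $\tau$ slots, and can avoid a purchase by raising its price until demand falls. Saha and Pasumarthy stated that their breakeven algorithm with prediction window $w=\alpha\tau<\tau$ has competitive ratio $1+\min(1,p_M\tau(1-\alpha))$, where $p_M$ is the largest marginal revenue. We show that this statement is false, and that for some admissible parameters no online algorithm attains this ratio. We then give a short, self-contained proof of a corrected statement. If demands and purchases are integers and revenue is concave, the same algorithm has ratio at most $\lceil 1/(1-\alpha)\rceil+\min(1,p_M\tau(1-\alpha))$. This is the published bound when $w=0$, and for each rational $\alpha$ it gives the exact worst case over billing cycles and such demand functions. Neither added assumption can be dropped, even for $w=0$. A different fully online algorithm is $2$-competitive without them.
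\end{abstract}

\section{INTRODUCTION}

\subsection{Overview}

Cloud providers sell computing capacity as virtual machines (VMs), and charge for a whole billing cycle however briefly a VM is used. A cloud broker buys VMs on these terms and resells their capacity slot by slot. When demand rises, it can buy more VMs, which may soon stand idle, or raise its price and give up some revenue. It must choose without knowing how long the rise will last.

\subsection{Quantized Billing Cycles and the Published Bound}

Saha and Pasumarthy \cite{SP} treat this choice as a ski-rental problem. A VM costs $1$ and lasts $\tau$ slots, and turning away one unit of demand for one slot costs at most $p_M$. Their algorithm $A_w$ sees the demand $w<\tau$ slots ahead. Their main result \cite[Theorem~1]{SP} assigns it the competitive ratio
\begin{equation}
\label{eq:claim}
c(\alpha)=1+\min\bigl(1,\,p_M\tau(1-\alpha)\bigr),\qquad \alpha=w/\tau .
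\end{equation}

That theorem cannot be proved as stated. Section~\ref{sec:example} gives an instance, satisfying all assumptions of \cite{SP}, on which $c(\alpha)=1.8$ and $A_w$ loses six times as much as an offline schedule. The theorem proved here concerns the same algorithm, but differs in two respects. The leading $1$ in \eqref{eq:claim} becomes $\lceil 1/(1-\alpha)\rceil$, and we assume integrality and concave revenue. Section~\ref{sec:worst} shows that both changes are needed.

\subsection{Existing literature and our contribution}

Renting against a purchase that expires is the Bahncard problem, whose breakeven rule was analyzed by Fleischer \cite{Fl}. Wang, Li and Liang \cite{WLL} extended the rule to many simultaneous VMs with a constant renting cost. The corrections to past VM counts and the shifted window used by $A_w$ come from their work. For the related parking permit problem \cite{Me}, which has demands in $\{0,1\}$ and no prediction, Coester and Turoczy \cite{CT} give a short primal-dual analysis.

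The argument in \cite{SP} follows \cite{WLL} and has two parts. The first asserts that $A_w$ buys no more VMs than the optimum, and refers to Appendix~A of \cite{WLL} for a proof. The second charges the excess renting cost to the VMs of the optimum. However, the lemma invoked \cite[Lemma~2]{WLL} concerns $w=0$ and constant renting cost. Its conclusion fails in our example.

Zhao, Tang, Chen and Deng \cite{ZTCD} have already observed that shifting the breakeven window can do harm. They study a Bahncard rule that buys only when an uncovered request arrives. When a card makes travel free, they show that its ratio under exact predictions is at least $3$. Proposition~1 below gives the same value for $A_w$ when $0<\alpha\le 1/2$, and larger values beyond.

We make three contributions.

\begin{itemize}
\item[\textbf{1.}] Under integrality and concavity, we prove the corrected bound for every $w<\tau$ (Theorem~1). The proof uses the standard potential method \cite{ST}. A single potential pays for buying and renting together, so we need no comparison of VM counts, no assignment of demands to VMs, and no outside result.

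\item[\textbf{2.}] We show that the corrected bound is tight in the worst case for each rational $\alpha$, that both assumptions are needed, and that a change of algorithm cannot restore \eqref{eq:claim} for all parameters (Propositions 1--3).

\item[\textbf{3.}] Without the added assumptions, we obtain ratio $2$ with a different algorithm (Theorem~2). Like the deterministic algorithm of Meyerson \cite{Me}, it is guided by the offline optimum of the input seen so far.
\end{itemize}

\section{Problem Formulation}

\subsection{Motivating Example}
\label{sec:example}

Suppose that the price which reduces an actual demand $d^*$ to $d\in[0,d^*]$ is
\begin{equation}
\label{eq:linear}
g(d^*,d)=p+\epsilon\,(1-d/d^*),\qquad \epsilon>0 .
\end{equation}
This is a linear demand curve with nominal price $p$. The revenue $d\,g(d^*,d)$ is concave, and its slope falls from $p_M=p+\epsilon$ to $p_m=p-\epsilon$. A slot with $d^*=1$ and no active VM loses revenue $p$.

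Take $p=0.7$, $\epsilon=0.1$, $\tau=12$ and $w=11$, so that $c(\alpha)=1.8$. Let the demand be $1$ in slots $11,\dots,22$ and $0$ elsewhere.

\noindent\textit{Case 1 (Offline):} One VM bought in slot $11$ serves all the demand. The loss is $1$.

\noindent\textit{Case 2 (Online):} With this window, $A_w$ (Algorithm~\ref{alg}) buys in slot $t$ when the uncovered demand in $[t,t+11]$ is worth at least $1$. This happens as soon as it sees two uncovered demands. In slot $1$ it sees slots $11$ and $12$, and buys a VM that expires after slot $12$. In slot $3$ it does the same for slots $13$ and $14$, and so on. It buys in slots $1,3,5,7,9,11$, and its loss is $6$.

Thus \eqref{eq:claim} fails. Repeating the pattern at long intervals shows that an additive constant would not repair it. The algorithm buys up to $w$ slots before the demand arrives, and wastes that part of the billing cycle.

\subsection{Quantitative Modeling}

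We recall the model of \cite{SP}. The actual demands are $d_1^*,\dots,d_T^*\ge0$, and we put $d_t^*=0$ for all other $t$. The price $g(d_t^*,d)$ reduces the demand in slot $t$ to $d$ and brings revenue $r_t(d)=d\,g(d_t^*,d)$. Revenue increases with $d$, so the broker serves as much demand as its VMs allow. With $x$ active VMs, its demand loss is
\[
F_t(x)=r_t(d_t^*)-r_t\bigl(\min(x,d_t^*)\bigr),
\]
where $F_t=0$ if $d_t^*=0$. A schedule that buys $v_t\ge0$ VMs in slot $t$, and none before slot $1$, has loss
\begin{equation}
\label{eq:loss}
L=\sum_{t=1}^T\bigl(v_t+F_t(a_t)\bigr),\qquad a_t=\sum_{i=t-\tau+1}^{t}v_i .
\end{equation}
Minimizing $L$ is problem $\mathbf{OP2}$ of \cite{SP}. We write $L_{OPT}$ for the minimum. An algorithm $A$ is $c$-competitive if $L_A\le c\,L_{OPT}$ on every demand sequence. We also write $L_{OPT}^{\sigma}$ for the minimum when a VM still costs $1$ but lasts only $\sigma\le\tau$ slots. In particular $L_{OPT}^{\tau}=L_{OPT}$.

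\subsection{Properties and Assumptions}

In \cite{SP}, the demand at a given price increases with $d^*$, the price $g(d^*,d)$ strictly decreases in $d$ to a fixed nominal price at $d=d^*$, and
\begin{equation}
\label{eq:slopes}
1/\tau<p_m\le r_t'(d)\le p_M<1\qquad(0\le d\le d_t^*).
\end{equation}
We keep these assumptions throughout. They make each $F_t$ continuous, nonnegative and nonincreasing. The function \eqref{eq:linear} satisfies them whenever $1/\tau<p-\epsilon$ and $p+\epsilon<1$.

Theorem~1 needs two assumptions that are not made in \cite{SP}. Both hold in Section~\ref{sec:example}.

\begin{itemize}
\item[\textbf{(I)}] \textit{Integrality.} Demands are integers, and every schedule, including the offline one, buys whole VMs.
\item[\textbf{(C)}] \textit{Concavity.} Each $r_t$ is concave.
\end{itemize}

\section{Online Optimization Problem}

\subsection{Ski-Rental Problem}

In ski-rental terms, renting means turning demand away. The renting cost of the next unit in a slot $i$ that has $x$ VMs is
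\[
R_i(x)=\begin{cases} r_i(x+1)-r_i(x) & \text{if } x+1\le d_i^*,\\ 0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:slopes}, $0\le R_i(x)\le p_M$. Under (C), $R_i$ is nonincreasing.

An interval $I$ is a set of consecutive slots, $|I|$ is their number, and $\one_I$ is the indicator vector of $I$. For a vector $x=(x_i)$ of nonnegative integers, define
\[
F(x)=\sum_{i=1}^T F_i(x_i),\qquad l(I,x)=\sum_{i\in I}R_i(x_i).
\]
Under (I), the net renting cost $l(I,x)$ is exactly what one more VM on $I$ would save:
\begin{equation}
\label{eq:gain}
l(I,x)=F(x)-F(x+\one_I).
\end{equation}

\subsection{Online Algorithm}

Put $h=\tau-w$. Slot $t$ has three intervals with a common left end:
\begin{align*}
P_t&=[t-h+1,\ t-1],\\
W_t&=[t-h+1,\ t+w],\\
E_t&=[t-h+1,\ t+\tau-1].
\end{align*}
Here $W_t$ is the window of $\tau$ slots that the algorithm inspects, and $P_t$ is its past part, which is empty if $h=1$. The interval $E_t$ consists of $P_t$ and the lifetime of a VM bought in slot $t$.

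Algorithm~\ref{alg} is the algorithm of \cite{SP} in this notation. A purchase raises the counters $x_i$ during the lifetime of the new VM, and also on $P_t$, where no VM is really added. The loop ends because each pass lowers $F(x)$ by at least $1$.

\begin{algorithm}[t]
\textbf{1.} Set $x_i=0$ for all $i$.

\textbf{2.} For $t=1,\dots,T$:

\textbf{3.} \quad While $l(W_t,x)\ge1$:

\textbf{4.} \qquad Buy one VM and replace $x$ by $x+\one_{E_t}$.

\textbf{5.} \quad Set the price so that the demand is $\min(x_t,d_t^*)$.
\caption{The algorithm $A_w$ of Saha and Pasumarthy}
\label{alg}
\end{algorithm}

\head{Theorem 1}Assume (I) and (C). Let $0\le w<\tau$ and $\delta=\min\bigl(1,\,p_M(\tau-w-1)\bigr)$. For every integer $\sigma$ with $1\le\sigma\le\tau$,
\begin{equation}
\label{eq:main}
L_{A_w}\le\left(\left\lceil\frac{\sigma}{\tau-w}\right\rceil+\delta\right)L_{OPT}^{\sigma}.
\end{equation}

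\head{Proof}See the Appendix.

\head{Corollary 1}Assume (I) and (C).
\begin{itemize}
\item[\textbf{1.}] $A_w$ has competitive ratio at most
\[
\left\lceil\frac{1}{1-\alpha}\right\rceil+\min\bigl(1,\,p_M\tau(1-\alpha)\bigr).
\]
\item[\textbf{2.}] The fully online algorithm $A_0$ is $2$-competitive.
\item[\textbf{3.}] The published constant is valid against an optimum with billing cycle $\tau-w$, that is, $L_{A_w}\le c(\alpha)\,L_{OPT}^{\tau-w}$.
\end{itemize}

\head{Proof}We have $\delta\le\min(1,p_M\tau(1-\alpha))$. Take $\sigma=\tau$ for the first two parts and $\sigma=\tau-w$ for the third. \done

If the algorithm may be changed, ratio $2$ needs neither (I) nor (C). Let $O_t$ be the optimal loss for the first $t$ slots, with $O_t=0$ for $t\le0$. This number is known in slot $t$. Algorithm $B$ buys $O_t-O_{t-1}$ VMs in slot $t$. If all schedules must buy whole VMs, it buys $\lfloor O_t\rfloor-\lfloor O_{t-1}\rfloor$ instead.

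\head{Theorem 2}The fully online algorithm $B$ is $2$-competitive for arbitrary real demands and without (C). This holds both when all schedules may buy fractions of a VM and when all must buy whole VMs.

\head{Proof}Take an optimal schedule for the first $t$ slots, and let $z$ be its number of active VMs in slot $t$. Discarding slot $t$ gives the first inequality below. Discarding the last $\tau$ slots, together with the $z$ VMs bought in them, gives the second:
\[
O_t-O_{t-1}\ge F_t(z),\qquad O_t-O_{t-\tau}\ge z .
\]
By the first, the purchases of $B$ are nonnegative. By the second, $B$ has at least $z$ active VMs in slot $t$. This remains true for whole VMs, since then $z$ is an integer and $\lfloor O_t\rfloor-\lfloor O_{t-\tau}\rfloor\ge z$. Hence the demand loss of $B$ in slot $t$ is at most $F_t(z)\le O_t-O_{t-1}$. These bounds telescope, as in the ``be the leader'' argument \cite{KV}. So the total demand loss and the total purchase cost are each at most $O_T=L_{OPT}$. \done

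In particular, $B$ attains the ratio \eqref{eq:claim} in the unrestricted model of \cite{SP} whenever $p_M(\tau-w)\ge1$.

\section{Worst-Case Results}
\label{sec:worst}

All instances in this section satisfy the assumptions of \cite{SP}. We first show that the ceiling in Corollary~1 is needed.

\head{Proposition 1}Let $\alpha\in[0,1)$ be rational and $k=\lceil1/(1-\alpha)\rceil$. Consider all billing cycles, demand functions and demand sequences that satisfy (I), (C) and $w=\alpha\tau$. Over these instances the supremum of $L_{A_w}/L_{OPT}$ is $k+1$.

\head{Proof}Corollary~1 gives the upper bound. For the lower bound, fix $n\ge2$. Since $(k-1)(1-\alpha)<1$, we can choose $\tau$ so that $w=\alpha\tau$ is an integer and
\[
kn+(k-1)h<\tau .
\]
As $\tau\le kh$, this also gives $n<h$. Use \eqref{eq:linear} with $p=1/n$ and small $\epsilon$. Starting in slot $w+1$, place $k$ blocks of $n$ consecutive unit demands, separated by gaps of $h-1$ empty slots. One VM can cover all the blocks.

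Consider a block that ends in slot $e$. The net renting cost reaches $1$ when $e$ enters the window, so $A_w$ buys one VM in slot $e-w$. This raises the counters of the whole block, but none beyond slot $e+h-1$, and hence none in the next block. By induction, each block causes exactly one purchase.

Now move the last demand of the last block from its slot $e$ to $e+w$. The first $k-1$ purchases are unchanged. The last one occurs in slot $e$, when the moved demand enters the window; the other $n-1$ demands of the block still lie in $W_e$ because $n<h$. Those $n-1$ demands have by then been lost. Hence $L_{A_w}=k+1-1/n$, while $L_{OPT}\le1+1/n$. Let $n\to\infty$. \done

Since $c(\alpha)\le2$, the bound \eqref{eq:claim} has a counterexample for every rational $\alpha\in(0,1)$. Without the added assumptions it also fails at $\alpha=0$.

\head{Proposition 2}If either (I) or (C) is omitted, $A_0$ need not be $2$-competitive.

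\head{Proof}Let $\tau=12$.

\textit{Without (I).} Use \eqref{eq:linear} with $p=0.7$ and $\epsilon=0.1$, and put demand $1/2$ in each of $T=12$ slots. The test $x_i+1\le d_i^*$ always fails, so $A_0$ never buys and loses $4.2$. One VM would serve all the demand.

\textit{Without (C).} Let $r(0)=0$, and let $r'$ be the piecewise linear function through
\[
(0,0.99),\ (1,0.09),\ (2,0.09),\ (3,0.25),\ (20,0.25).
\]
The function $r(d)-d\,r'(d)$ rises from $0$ to $0.45$ on $[0,1]$, and is then nonincreasing with final value $0.05$. It is positive for $d>0$, so $g(20,d)=r(d)/d$ is strictly decreasing. Setting $g(d^*,d)=g(20,20d/d^*)$ gives an admissible price function with $p_m=0.09$ and $p_M=0.99$.

Put demand $20$ in each of $T=11$ slots. Then $R_i(0)=0.54$ and $R_i(1)=0.09$. So $A_0$ buys one VM in slot $2$, and no other because $11\cdot0.09<1$. It loses at least $11\cdot17\cdot0.25=46.75$, while $L_{OPT}\le20$. \done

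Finally, no other algorithm satisfies \eqref{eq:claim} in general.

\head{Proposition 3}Let $\tau=25$ and $w=24$, and use \eqref{eq:linear} with $p=0.11$ and $\epsilon=0.01$, so that $c(\alpha)=1.12$. Every online algorithm with window $w$ has competitive ratio greater than $1.17$. This holds even if it may buy fractions of a VM, or is randomized and judged by its expected loss.

\head{Proof}Let $T=40$, $J_1=[1,5]$, $J_2=[16,25]$ and $J_3=[31,40]$. One sequence has unit demands on $J_1\cup J_2$, and another has them on $J_1\cup J_2\cup J_3$. Buying one VM, in slot $1$ or slot $16$ respectively, shows that their optimal losses are at most $1$ and $1.55$.

During $J_1$ the algorithm sees nothing beyond slot $29$. With its random choices fixed, it therefore buys the same amount $q$ during $J_1$ on both sequences. A slot with unit demand and $a$ active VMs loses at least $0.1(1-a)$. Hence the demand loss on $J_1$ is at least $(1-q)/2$.

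On the first sequence, a total purchase of $z$ leaves a demand loss of at least $1-z$ on $J_2$. The total loss is thus at least $1+(1-q)/2$. On the second, the first $q$ VMs expire before $J_3$. Later purchases and the demand loss on $J_3$ likewise cost at least $1$ together, so the total loss is at least $q+1+(1-q)/2$. The two losses sum to at least $3$, and so do their expectations. The ratio is therefore at least $3/2.55>1.17$. \done

\section{Discussion and Extensions}

For $A_w$, prediction has two effects. It lowers the bound $\delta$ on the revenue given up before a purchase, and this is the effect recorded by \eqref{eq:claim}. It also lets a VM be bought $w$ slots early, so that only $\tau-w$ slots of its life are useful. One offline VM may then have to be matched by $\lceil\tau/(\tau-w)\rceil$ online purchases.

The proof of Theorem~1 uses only (I) and the fact that each $R_i$ is nonincreasing with values in $[0,p_M]$. Neither theorem uses $p_m>1/\tau$ or $p_M<1$, so these conditions can be removed from both. Relaxing them was proposed in \cite{SP}.

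Algorithm $B$ solves an offline problem in each slot, and we make no claim about its running time. We also do not determine the best ratio attainable by an online algorithm when $p_M(\tau-w)<1$.

\section*{APPENDIX}

We prove Theorem~1. Throughout, $x$ is the current counter vector of $A_w$, and $x^{\mathrm{end}}$ is its final value. Vectors are compared coordinatewise.

Call an interval \textit{settled} if it lies in $W_t$ for a slot $t$ whose loop has already ended. That loop ended with net renting cost below $1$. Counters only grow, and each $R_i$ is nonnegative and nonincreasing. Hence
\begin{equation}
\label{eq:settled}
l(I,y)<1\quad\text{whenever $I$ is settled and } y\ge x .
\end{equation}
For a purchase in slot $t$, let $b=l(P_t,x)$, evaluated just before the purchase.

\head{Lemma 1}Every purchase has $b\le\delta$, and
\[
L_{A_w}=\sum_{\text{purchases}}(1+b)+F(x^{\mathrm{end}}).
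\]

\head{Proof}As $|P_t|=h-1$, we have $b\le p_M(h-1)$. Also $b<1$, because $P_1$ contains no demand and $P_t\subseteq W_{t-1}$ is settled for $t>1$.

At the end of slot $i$, the counter $x_i$ equals the number of VMs active in that slot, so the demand loss there is $F_i(x_i)$. Afterwards $x_i$ is raised only by purchases with $i\in P_t$, and each of them lowers $F_i(x_i)$ by the $i$th term of its $b$. Summing over $i$ and adding $1$ for each VM gives the identity. \done

The potential is the cheapest way to supplement the counters offline, at modified prices. A \textit{family} $S$ is a finite multiset of nonempty intervals in $[1,T]$, each of at most $\tau$ slots. Put $\one_S=\sum_{I\in S}\one_I$ and
\[
\Phi(x)=\min_S\Bigl\{\sum_{I\in S}\Bigl(\Bigl\lceil\frac{|I|}{h}\Bigr\rceil+\delta\Bigr)+(1+\delta)F(x+\one_S)\Bigr\}.
\]
There are finitely many intervals and each has price at least $1+\delta$, so the minimum is attained. A minimizing family contains no settled interval. Indeed, deleting one would save at least $1+\delta$ in price, and by \eqref{eq:gain} and \eqref{eq:settled} would raise $F$ by less than $1$.

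\head{Lemma 2}Every purchase lowers $\Phi$ by at least $1+b$.

\head{Proof}Consider a purchase in slot $t$, which replaces $x$ by $x+\one_{E_t}$. Let $S$ attain $\Phi(x)$, and put $y=x+\one_S$. Let $I$ be an interval of $S$ with the earliest first slot $s$, and put $s=\infty$ if $S$ is empty. If $s\le t-h$, then $I\subseteq W_{s+h-1}$ would be settled. So $s\ge t-h+1$. In each case below we exhibit a family for the new counters.

\textit{Case 1 ($s\le t$).} Then $I\subseteq E_t$. Delete $I$. The new counters replace it, so $F$ does not rise, and the price falls by at least $1+\delta$.

\textit{Case 2 ($t<s\le t+w$).} Delete the first $h$ slots of $I$, or all of $I$ if $|I|\le h$. The price falls by at least $1$. The deleted slots lie in $[t+1,t+\tau-1]$, so the new counters replace them and also add $1$ on $P_t$. As $y=x$ on $P_t$, the value of $F$ falls by at least $l(P_t,x)=b$.

\textit{Case 3 ($s>t+w$).} Keep $S$. As $y=x$ on $W_t\subseteq E_t$, the value of $F$ falls by at least $l(W_t,x)\ge1$. This saves at least $1+\delta$.

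Since $0\le b\le\delta$, each case saves at least $1+b$. \done

When the algorithm stops, every interval allowed in a family is settled, since one that starts in slot $s$ lies in $W_{\min(s+h-1,\,T)}$. The minimizing family is then empty, and $\Phi(x^{\mathrm{end}})=(1+\delta)F(x^{\mathrm{end}})$. Lemmas 1 and 2 give
\[
L_{A_w}\le\Phi(0)-\Phi(x^{\mathrm{end}})+F(x^{\mathrm{end}})\le\Phi(0).
\]
Finally, take an optimal schedule with billing cycle $\sigma$. Let $S$ consist of the lifetimes of its VMs, cut off at $T$, so that $L_{OPT}^{\sigma}=|S|+F(\one_S)$. Then
\begin{align*}
\Phi(0)&\le\bigl(\lceil\sigma/h\rceil+\delta\bigr)|S|+(1+\delta)F(\one_S)\\
&\le\bigl(\lceil\sigma/h\rceil+\delta\bigr)L_{OPT}^{\sigma},
\end{align*}
which yields \eqref{eq:main}. \done

\end{document}
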